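\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}

\title{COPT Sketches Can Invent and Erase Clusters:\\ Sharp Worst-Case Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far graph sketching by coordinated optimal transport (COPT) can distort the spectral gap. For connected graphs, with eigenvalues normalized as in COPT, an optimal sketch on $M$ vertices shrinks the gap by a factor of at most $\sqrt{M-1}$. If the Fiedler vector is spread out, it enlarges the gap by a factor of $O(M)$. Both orders are attained. The first is attained, for infinitely many $M$, by weighted expanders of bounded degree under four-fold compression. The invented structure is arbitrary: for every connected weighted graph $F$ there are large weighted expanders all of whose optimal sketches have, to any fixed accuracy, the large-scale shape of $F$. We also show that optimal sketching never increases the normalized Schatten $p$-norm of the Laplacian pseudoinverse for $1\le p\le2$, while the increase is unbounded for every $p>2$.
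\end{abstract}

\section{Introduction}

We prove sharp bounds on the global information that survives in a COPT sketch. Dong and Sawin \cite{DS} defined the COPT distance $\Delta$ between graphs of different sizes, building on the distance GOT of \cite{GOT}. They sketch a graph $X$ by the weighted graph $Y$ on $M$ vertices that minimizes $\Delta(X,Y)$. Since $\Delta$ is built from Laplacian pseudoinverses, they argue that $Y$ should keep the low spectrum of $X$, including ``clusters or the lack thereof''. They support this with heuristics and experiments.

We ask how much of this expectation can be made into a theorem. Certain sums over the spectrum are always controlled. The spectral gap, however, can change by a power of $M$ in either direction. This happens at the global optimum, over all Laplacians and all transport plans, so a better optimizer cannot prevent it.

Our \textbf{main contributions} are 1) a Schatten norm inequality for optimal sketches, which limits the loss of normalized spectral gap to a factor $\sqrt{M-1}$; 2) weighted expanders that attain this order for infinitely many $M$, together with the matching trade-off for nearly optimal sketches; 3) a proof that small changes to the weights of a large expander can give its optimal sketches any prescribed large-scale shape; 4) unweighted graphs with one dominant bottleneck whose optimal sketches tend to a uniform complete graph. In the last examples the gap grows by a factor of order $M$, the most that is possible when the Fiedler vector is spread out.

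The paper is organized as follows. In \S\ref{s-def} we recall COPT and its geometric form. In \S\ref{s-keep} we show what optimal sketches preserve and how they erase clusters. In \S\ref{s-invent} we show how they invent clusters, and discuss prior work. Full proofs are in the supplement.

\section{Graph sketches based on coordinated optimal transport}\label{s-def}

We begin with \textbf{notation}. Graphs have nonnegative edge weights and are connected unless stated otherwise. For a graph $X$ on $N$ vertices with Laplacian $L_X$, put $G_X=L_X^\dagger$. Let $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ be the eigenvalues of $G_X/N$, continued by zeros, and let $\tau(X)$ be their sum. We call $1/\sigma_1(X)$ the \emph{normalized gap}. It is $N$ times the least nonzero eigenvalue of $L_X$. A family of graphs consists of \emph{expanders} if the ratio of the largest to the least nonzero eigenvalue is bounded.

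We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The matrix $J$ is the orthogonal projection onto vectors with sum zero.

\smallskip\noindent{\bf The COPT distance.} Let $Y$ have $M\ge2$ vertices. A \emph{plan} $\pi$ is a coupling of the uniform probability measures on $X$ and $Y$. By \cite[Lemma 3.1]{DS},
\begin{equation}\label{e-def}
\Delta(X,Y)^2=\min_\pi\Bigl(\tau(X)+\tau(Y)-2\|G_X^{1/2}\pi G_Y^{1/2}\|_*\Bigr).
\end{equation}

\noindent{\bf Configurations.} A \emph{configuration} of $X$ is a matrix $A$ with $AA^T=G_X$. We append zero columns freely. Its rows $a_x$ sum to zero, and $|a_x-a_{x'}|^2$ is the effective resistance between $x$ and $x'$. The $\sigma_i(X)$ are the principal variances of this point cloud.

The nuclear norm is a maximum of traces over orthogonal matrices (compare \cite{BJL}). So the bracket in \eqref{e-def} is the minimum, over configurations $B$ of $Y$, of
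\begin{equation}\label{e-cent}
\sum_{x,y}\pi(x,y)|a_x-b_y|^2=\tau(X)-\frac1M\|\bar A\|_F^2+\frac1M\|\bar A-B\|_F^2,\qquad \bar A=M\pi^TA .
\end{equation}
The rows of $\bar A$ are the centroids of the masses sent to the vertices of $Y$. Thus $\Delta$ is the quadratic Wasserstein distance between the two clouds, modulo isometries.

\smallskip\noindent{\bf Sketches.} A minimizing sequence may have weights tending to infinity. We therefore let a \emph{sketch} $Y$ be specified by any limit $G_Y$ of pseudoinverses of connected Laplacians on $M$ vertices. All the definitions above extend to sketches. As $\Delta(X,Y)\ge|\sqrt{\tau(X)}-\sqrt{\tau(Y)}|$, the minimum $\opt(X)=\min_Y\Delta(X,Y)^2$ is attained.

A sketch is \emph{$\eta$-optimal} if $\Delta(X,Y)^2\le\opt(X)+\eta\tau(X)$. Since $\opt(X)\le\tau(X)$, this includes every sketch with $\Delta(X,Y)^2\le(1+\eta)\opt(X)$.

\section{Spectral information in optimal sketches}\label{s-keep}

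\subsection{Properties of optimal sketches}

\begin{theo}\label{t-schatten}
Let $Y$ be an optimal sketch of $X$, or any local minimizer of the bracket in \eqref{e-def} for a fixed plan. Then
\[
\sum_i\sigma_i(Y)^p\le\sum_{i<M}\sigma_i(X)^p\qquad(1\le p\le2).
\]
Consequently $\sigma_j(Y)\le\sqrt{(M-1)/j}\;\sigma_1(X)$ for all $j$, and $\|\sigma(Y)\|_p\le M^{1/2-1/p}\|\sigma(X)\|_p$ for $p\ge2$.
\end{theo}

\begin{proof}[Proof summary]
The matrix $L_Y+tL_Y^{2-p}$ is a Laplacian for $t\ge0$. We differentiate the cost in $t$ and apply H\"older's inequality.
\end{proof}

A bound in the other direction needs a hypothesis, because COPT gives little weight to a small set of vertices.

\begin{lemma}\label{l-lower}
Let $\phi$ be an eigenvector for the least nonzero eigenvalue of $L_X$, with mean square $1$ and mean absolute value $b$. Every optimal sketch satisfies $\sigma_1(Y)\ge b^2\sigma_1(X)/(9M)$.
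\end{lemma}

\begin{proof}[Proof summary]
An optimal sketch has $\tau(Y)=\tau(X)-\opt(X)$. We bound this below using a sketch whose configuration has two distinct points.
\end{proof}

We say that the Fiedler vector $\phi$ is \emph{spread out} if $b$ is at least a fixed positive constant. The next lemma shows that a lost gap can be bought back.

\begin{lemma}\label{l-repair}
For every $\eta>0$, every graph $X$ has an $\eta$-optimal sketch with $\sigma_1(Y)\le\sigma_1(X)/(2\eta)$.
\end{lemma}

\begin{proof}[Proof summary]
Take an optimal sketch and add the same small weight to every pair of vertices.
\end{proof}

\subsection{Global information: variance vs.\ clusters}

By \eqref{e-cent}, COPT rewards the total variance of the centroids. Many small contributions to this variance can outweigh a single large one.

\begin{theo}\label{t-erase}
For every $M>10$ there are simple unweighted graphs $X_n$ such that, as $n\to\infty$, we have $b\to2\sqrt2/3$ and $\sigma_1(X_n)/\sigma_2(X_n)\to(M+5)/15$. Their optimal sketches $Y_n$ converge to a complete graph with equal weights, and
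\[
\sigma_1(X_n)/\sigma_1(Y_n)\to(M+5)/10 .
\]
\end{theo}

\begin{proof}[Proof summary]
We take $M$ small cliques, each filling two thirds of a sketch vertex, and one large clique behind a bottleneck. The best plan keeps the small cliques whole and divides the large one evenly among them.
\end{proof}

So a cut that is singled out by an eigenvalue ratio of order $M$ can vanish entirely. In particular the order $1/M$ in Lemma \ref{l-lower} is sharp.

\section{Clusters invented by sketching}\label{s-invent}

{\bf Motivation.} Averaging a graph signal over small cells makes it smoother. A sketch imitates this best by using only the most local edges, so every other edge carries a price. Suppose two halves of $X$ are joined only by such edges. Giving them total weight $w$ in the sketch costs about $w$, in units of $M\Delta^2$, while the resulting bottleneck costs about $M/w$. This heuristic suggests $w\approx\sqrt M$, even if the cut in $X$ has weight of order $M$.

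\smallskip\noindent{\bf Construction.} For a large prime $\ell$, let $H$ be the $4$-regular Cayley graph of $SL_2(\mathbb F_\ell)$ generated by $\left(\begin{smallmatrix}1&\pm2\\0&1\end{smallmatrix}\right)$ and their transposes. It has $m=\ell(\ell^2-1)$ vertices. Let $K$ be the Laplacian of a complete graph on $\{1,\dots,k\}$ with positive weights $\kappa_{ij}$, and let $\eps>0$.

The vertices of $X=X(K,\eps,\ell)$ are the pairs $(e,i)$, where $e$ is a directed edge of $H$ and $1\le i\le k$. The \emph{cell} $(h,i)$ consists of the four pairs $(e,i)$ with $e$ leaving $h$. We join
\begin{itemize}
\item any two vertices of one cell, with weight $1/(16\eps)$;
\item $(e,i)$ and $(e',i)$, where $e'$ is the reverse of $e$, with weight $1/4$;
\item $(e,i)$ and $(e,j)$, with weight $\eps\kappa_{ij}/4$.
\end{itemize}
Each layer $i$ is a weighted replacement product \cite{RVW}. There are $M=km$ cells and $4M$ vertices, each with $k+3$ neighbors. We sketch $X$ on $M$ vertices. For the fixed $K$ and small $\eps$ used below, these graphs are expanders as $\ell\to\infty$.

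\subsection{Size and shape of the invented clusters}

\begin{theo}\label{t-sharp}
There are absolute constants $c,\eps>0$ with the following property. Let $j\ge1$, $k=2j$, all weights of $K$ equal to $1/(100k)$, and $\ell\ge1/c$. Then $X=X(K,\eps,\ell)$ has $\sigma_{4M-1}(X)\ge c\,\sigma_1(X)$, and for $0\le\eta\le c$ every $\eta$-optimal sketch satisfies
\[
\sigma_j(Y)\ge\frac{c}{\sqrt{j/M}+\eta}\;\sigma_1(X).
\]
In contrast, contracting the cells changes each of $\sigma_1(X),\dots,\sigma_{M-1}(X)$ by at most one percent.
\end{theo}

\begin{proof}[Proof summary]
We find a disjoint union of rescaled copies of $H$ at which the derivative of the cost vanishes along existing edges. Using Green's functions of the $4$-regular tree, we show that it is positive along all other edges. The main step turns this derivative into a global lower bound, with errors independent of $M$. This requires separate arguments for vertices of large degree and for plans that split cells.
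\end{proof}

For these values of $M$, both consequences in Theorem \ref{t-schatten} are therefore sharp up to a constant. For the second, take $j=1$ and use $\|\sigma(X)\|_p\le(4M)^{1/p}\sigma_1(X)$. Lemma \ref{l-repair} is sharp as well: for $\eta\le c$, the loss of gap that $\eta$-optimality can force has order $\min(\sqrt M,1/\eta)$.

At a critical value of the weights $\kappa_{ij}$, the leading price of joining two layers vanishes. Near this value we can choose the prices freely, and they determine the shape of the sketch.

\begin{theo}\label{t-any}
Let $F$ be any connected weighted graph on $k\ge2$ vertices and let $\delta>0$. There are $\theta>0$ and weights $\kappa_{ij}$, all within a factor $1+\delta$ of $8/(36k+75)$, such that the following holds for all sufficiently small $\eps$ and then all sufficiently large $\ell$. Every optimal sketch $Y$ of $X(K,\eps,\ell)$ can be divided into $k$ blocks of $m$ vertices so that
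\[
\Bigl\|\frac{G_Y}{\sqrt{\eps\theta m}}-UG_FU^T\Bigr\|\le\delta ,
\]
where the columns of $U$ are the indicators of the blocks, scaled to unit length.
\end{theo}

\begin{proof}[Proof summary]
We make the price of joining layers $i$ and $j$ proportional to $|G_F(e_i-e_j)|^2$. If $\cL$ is the Laplacian between the blocks, the variable part of the cost is then close to $\tr\cL^\dagger+s^2\tr(G_F\cL G_F)$, where $s=\sqrt{\eps\theta m}$. This is minimized only at $\cL=L_F/s$.
\end{proof}

So the dominant modes of $Y$ are approximately those of $F$, with each vertex replaced by a block. For example, three inputs with the same edges and almost the same weights can have optimal sketches shaped like a path, a ring and a star. In all three inputs the layers form an almost uniform complete graph.

\subsection{Scope}

The conclusions about optimal sketches also hold, up to scale, for simple unweighted inputs. We then lose the bounds on size, degree and condition number. Allowing disconnected sketches does not help: in Theorem \ref{t-any} a disconnected sketch then beats every connected one. Both facts are proved in \S\ref{s-further}.

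The constants in this section are small and have not been optimized. The two theorems say nothing about the small benchmark graphs of \cite{DS}, or about an optimizer that stops far from the optimum.

\subsection{Connections to prior work}

The closest phenomenon we know is due to Soloff, Guntuboyina and Jordan \cite[Theorem 5]{SGJ}. They study Gaussian maximum likelihood when the precision matrix must have nonpositive off-diagonal entries. With $n$ samples from the standard Gaussian in dimension $d$, the estimated covariance has top eigenvalue $\Omega(d/\sqrt n)$ with high probability. There too, sign constraints inflate the top eigenvalue while an averaged loss stays small. Their problem is convex, and its input is a noisy sample covariance. Our input is an exact graph, our problem is nonconvex and includes a transport plan, and we obtain matching bounds and the shape of the spurious modes.

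Hyun and Meyer \cite[Theorem 2]{HM} bound the GOT distance between graphs of equal size from below by the $\ell^2$ distance between the inverse square roots of their spectra. Such additive bounds do not control the ratios studied here: in Theorem \ref{t-sharp} all the $\sigma_i$ tend to zero.

Coarsening by contraction obeys eigenvalue interlacing; see Loukas \cite{Lou}. With cells of equal size it cannot decrease the normalized gap. Theorem \ref{t-sharp} shows that COPT loses this guarantee, and Theorem \ref{t-schatten} gives a substitute.

\section*{Supplement Outline}

In \S\ref{s-p3} we prove the results of \S\ref{s-keep}. In \S\ref{s-cost} we estimate the cost of an arbitrary sketch of $X(K,\eps,\ell)$. In \S\ref{s-p4} we deduce Theorems \ref{t-sharp} and \ref{t-any}. In \S\ref{s-further} we treat unweighted inputs and disconnected sketches.

\section{Full proofs for \S\ref{s-keep}}\label{s-p3}

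\begin{proof}[Proof of Theorem \ref{t-schatten}]
Fix the plan $\pi$ and a configuration $B$ of $Y$ minimizing \eqref{e-cent}. The Schur test gives $\|\pi\|\le(NM)^{-1/2}$, so the $i$th squared singular value of $\bar A$ is at most $M\sigma_i(X)$. The rows of $\bar A$ sum to zero, so its rank is less than $M$. Take a singular value decomposition $B=\sum\beta_iu_iv_i^T$ with $\beta_i>0$, and put $\alpha_i=u_i^T\bar Av_i$. Then $\beta_i^2=M\sigma_i(Y)$.

If $L$ is a connected Laplacian, so is $L+tL^s$ for $t\ge0$ and $0\le s\le1$, where $L^0=J$. This is classical: $L(L+rI)^{-1}=I-r(L+rI)^{-1}$ has zero row sums and nonpositive off-diagonal entries, and for $0<s<1$ the matrix $L^s$ is a positive multiple of $\int_0^\infty L(L+rI)^{-1}r^{s-1}dr$.

For $s=2-p$, this operation applies the continuous function $g\mapsto g/(1+tg^{p-1})$ to the pseudoinverse. It therefore also maps limits of graphs to limits of graphs. Hence
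\[
B_t=\sum\beta_i(1+t\beta_i^{2p-2})^{-1/2}u_iv_i^T
\]
is a configuration of a sketch for each $t\ge0$. By local minimality the derivative of $\|\bar A-B_t\|_F^2$ at $t=0$ is nonnegative, which says
\[
\sum\beta_i^{2p}\le\sum\alpha_i\beta_i^{2p-1}.
\]
H\"older's inequality gives $\sum\beta_i^{2p}\le\sum|\alpha_i|^{2p}$. The right side is at most the sum of the $2p$th powers of the singular values of $\bar A$. This proves the inequality. The two consequences follow from the case $p=2$ and the comparison of $\ell^p$ norms on $\mathbb R^{M-1}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l-lower}]
An optimal $B$ is optimal among its multiples. So $\langle\bar A,B\rangle=\|B\|_F^2$, and \eqref{e-cent} gives $\tau(Y)=\tau(X)-\opt(X)$.

Choose a unit vector $\omega$ with $\langle a_x,\omega\rangle=\sqrt{\sigma_1(X)}\,\phi(x)$. Let $T$ be a set of $\lfloor M/2\rfloor$ sketch vertices and $\vartheta=|T|/M\in[1/3,1/2]$. The points $b_y=r(1_T(y)-\vartheta)\omega$ form a sketch, as a limit of paths in which all edges but one become infinitely heavy.

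Let $\bar s$ be the mean of $\sgn\phi$. Send the fraction $\vartheta+(\sgn\phi(x)-\bar s)/6\in[0,1]$ of each vertex $x$ uniformly to $T$, and the rest uniformly to the complement. This is a plan. Its cost is at most $\tau(X)-rb\sqrt{\sigma_1(X)}/3+r^2/4$. The best $r$ gives $\tau(Y)\ge b^2\sigma_1(X)/9$, and $\sigma_1(Y)\ge\tau(Y)/M$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l-repair}]
Start from an optimal sketch $Y$ and use $B_t$ with $p=2$ and $t=2\eta/(M\sigma_1(X))$. Its singular values $\beta_i'$ satisfy $\beta_i'^2\le1/t$, which is the required bound on $\sigma_1$. Also $0\le\beta_i-\beta_i'\le t\beta_i^3/2$ and $\beta_i(2\alpha_i-\beta_i)\le\alpha_i^2\le M\sigma_1(X)$. So the cost increases by at most
\[
\frac1M\sum(\beta_i-\beta_i')(2\alpha_i-\beta_i-\beta_i')\le\frac{t\sigma_1(X)}2\sum\beta_i^2=\eta\tau(Y)\le\eta\tau(X).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-erase}]
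Let $X_n$ consist of $M$ cliques of size $2n$, one clique of size $Mn$, and a hub. Join the hub to one vertex of each small clique and to five vertices of the large clique. Resistances within cliques tend to $0$. Resistances to the hub tend to $1$ and $1/5$ respectively, and resistances add across the hub.

Up to isometry, the configurations therefore converge to the measure with mass $2/(3M)$ at each of $e_1,\dots,e_M$ and mass $1/3$ at $e_0/\sqrt5$. Its principal variances are $\frac29(\frac15+\frac1M)$, once, and $\frac2{3M}$, with multiplicity $M-1$. The first is the larger because $M>10$. Its normalized coordinate takes the values $\sqrt2$ and $-1/\sqrt2$ with masses $1/3$ and $2/3$. This gives the first two limits.

The optimal sketches are bounded by Theorem \ref{t-schatten}. By the triangle inequality their limit points are optimal for the limit measure, which we now consider. Suppose a plan fills the sketch vertex $y$ with a fraction $f_{yi}\in[0,2/3]$ from $e_i$ and a fraction $1/3-t_y$ from the large clique. Then $\sum_if_{yi}=2/3+t_y$, with $t_y\in[-2/3,1/3]$ and $\sum_yt_y=0$. Up to a constant independent of the plan,
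\[
\|\bar A\|_F^2=\sum_y\Bigl(\sum_if_{yi}^2+\frac{t_y^2}5\Bigr).
\]
If $t_y\le0$, then $\sum_if_{yi}^2\le\frac23\sum_if_{yi}=\frac49+\frac23t_y$. If $t_y\ge0$, convexity gives $\sum_if_{yi}^2\le\frac49+t_y^2\le\frac49+\frac13t_y$. Since $t_y^2/5\le2|t_y|/15$, in both cases
\[
\sum_if_{yi}^2+\frac{t_y^2}5\le\frac49+\frac{t_y}2-\frac{|t_y|}{30}.
\]
Summing over $y$ shows that $\|\bar A\|_F$ is largest exactly when each $y$ receives one whole small clique and has $t_y=0$. Then $\bar A\bar A^T=\frac49J$, which belongs to a complete graph with equal weights. By \eqref{e-cent} this is the unique optimal sketch, and it has $\sigma_1=4/(9M)$.
\end{proof}

\section{The cost of sketching the expanders}\label{s-cost}

Let $\Lambda$ be the Laplacian of $H$ with edge weights $1/4$. We use three known facts.
\begin{itemize}
\item The girth of $H$ tends to infinity with $\ell$ \cite{Mar}.
\item For large $\ell$ the nonzero eigenvalues of $\Lambda$ lie in $[\gamma,2]$, for an absolute $\gamma\in(0,1/10]$. This follows from Selberg's theorem, or from \cite[Theorem 1]{BG}.
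\item Eliminating vertices from a connected Laplacian by a Schur complement gives a connected Laplacian. It preserves the remaining effective resistances and does not increase diagonal entries \cite{DB}.
\end{itemize}
Also, $H$ is edge-transitive, because conjugation by $\diag(1,-1)$ and by the coordinate swap permutes the generators transitively. Put
\[
\chi_{ij}=1-\tfrac94(K_{ii}+K_{jj})-\tfrac{111}8\kappa_{ij},\qquad\chi(\cL)=\sum_{i<j}\chi_{ij}|\cL_{ij}|
\]
for a $k\times k$ Laplacian $\cL$. We assume that $K$ has \emph{margin} $\zeta>0$, meaning that all the numbers $\chi_{ij}$ and $1-\frac92K_{ii}$ are at least $\zeta$. In particular $\|K\|\le1$.

Throughout, $\eps$ is below a small absolute constant. Constants in $O(\cdot)$ are absolute, and for matrices $O(\cdot)$ refers to the operator norm.

We identify functions on cells with $\mathbb R^m\otimes\mathbb R^k$. Put $U=m^{-1/2}\mathbf 1\otimes I_k$ and $Q=I-UU^T$, and let $W$ be the range of $Q$. Fix a configuration $A$ of $X$. From now on $\bar A$ is the matrix whose rows are the centroids $\bar a_v$ of the cells.

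\subsection{The centroids}

\begin{lemma}\label{l-spec}
Let $\lambda$ and $\mu$ run over the eigenvalues of $\Lambda$ and $K$.

(a) The $M$ least eigenvalues of $4L_X$ are $\tilde\lambda+\eps\mu$, where $\lambda/(1+2\eps)\le\tilde\lambda\le\lambda$. The others lie in $[1/\eps,3+1/\eps]$.

(b) On the tensor product of the eigenspaces for $(\lambda,\mu)\ne(0,0)$, the matrix $\bar A\bar A^T$ acts as $1/q$, where
\[
q=\lambda+\eps\mu-\frac{\lambda(2-\lambda)}{2-\lambda+\eps^{-1}+\eps\mu}.
\]

(c) We have $|\bar a_v-\bar a_w|\ge0.9$ for $v\ne w$, and $|a_x-\bar a_v|\le2\sqrt\eps$ for $x\in v$.
\end{lemma}

\begin{proof}
Let $\iota$ be the isometry from functions on $H$ to functions on directed edges that assigns to an edge half the value at its tail. Let $S$ reverse edges and let $\Pi=\iota\iota^T$. Then $\iota^TS\iota=I-\Lambda$ and
\[
4L_X=\tilde L\otimes I+\eps I\otimes K,\qquad\tilde L=I-S+\eps^{-1}(I-\Pi).
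\]
If $f$ is a unit eigenvector of $\Lambda$, the span of $\iota f$ and $S\iota f$ is invariant under $\tilde L$. In an orthonormal basis starting with $\iota f$, the restriction is
\[
\begin{pmatrix}\lambda&-\sqrt{\lambda(2-\lambda)}\\-\sqrt{\lambda(2-\lambda)}&2-\lambda+\eps^{-1}\end{pmatrix}.
\]
The second basis vector lies in $\ker\Pi$, and is absent if $\lambda\in\{0,2\}$. This matrix has determinant $\lambda/\eps$ and trace $2+1/\eps$. The orthogonal complement of all these spans lies in $\ker\Pi$, where the quadratic form of $\tilde L$ is at least $1/\eps$ on unit vectors. This proves (a).

We have $\bar A\bar A^T=(\iota\otimes I)^T(4L_X)^\dagger(\iota\otimes I)$. Adding $\eps\mu I$ to the displayed matrix and inverting gives (b).

Since $q\le2+\eps$, we get $|\bar a_v-\bar a_w|^2\ge2/(2+\eps)$. Finally let $f=((I-\Pi)\otimes I)e_x$. As $L_X\succeq(4\eps)^{-1}(I-\Pi)\otimes I$,
\[
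|a_x-\bar a_v|^2=f^TG_Xf=\sup_g\,(2f^Tg-g^TL_Xg)\le4\eps|f|^2\le4\eps.\qedhere
\]
\end{proof}

\subsection{A reference graph and the prices of edges}

Let $P_\lambda$ be the spectral projections of $\Lambda$. By Lemma \ref{l-spec}(b),
\[
Q\bar A\bar A^TQ=\sum_{\lambda\ne0}\lambda^{-1}P_\lambda\otimes\Psi(\lambda),\qquad\Psi(\lambda)=I+\eps\bigl((2-\lambda)I-K/\lambda\bigr)+O(\eps^2).
\]
For $u\in[-1/\gamma,1/\gamma]^k$ put $\Sigma=I+\eps\diag(u)$ and $E(\lambda)=\Sigma^{-1}(\Sigma\Psi(\lambda)\Sigma)^{1/2}\Sigma^{-1}-I$. Then $(I+E(\lambda))\Sigma^2(I+E(\lambda))=\Psi(\lambda)$. Expanding the square root gives
\begin{equation}\label{e-E}
E(\lambda)=\tfrac\eps2\bigl(\diag(2-2u)-\lambda I-K/\lambda\bigr)+O(\eps^2).
\end{equation}
Let $\mathbb E$ average over the nonzero eigenvalues of $\Lambda$, counted with multiplicity and weighted in proportion to $1/\lambda$. The continuous map with coordinates
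\[
u_i+\eps^{-1}\mathbb E\,E_{ii}(\lambda)=1-\tfrac12\mathbb E\lambda-\tfrac12K_{ii}\mathbb E\lambda^{-1}+O(\eps)
\]
sends the cube into itself, as $1+1/(9\gamma)+O(\eps)\le1/\gamma$. By Brouwer's theorem we can fix $u$ so that, for all $i$,
\begin{equation}\label{e-fix}
\mathbb E\,E_{ii}(\lambda)=0,\qquad2-2u_i=\mathbb E\lambda+K_{ii}\mathbb E\lambda^{-1}+O(\eps).
\end{equation}

Our reference graph is the union of $k$ disjoint copies of $H$ with Laplacian $L_*=\Lambda\otimes\Sigma^{-2}$. Define
\[
G_*=L_*^\dagger,\qquad E=\sum_{\lambda\ne0}P_\lambda\otimes E(\lambda),\qquad B_*=(I+E)^{-1}Q\bar A,\qquad R=EB_*,\qquad Z=G_*EG_*.
\]
Then $B_*B_*^T=G_*\succeq Q/4$ and $Q\bar A=B_*+R$. Moreover $B_*=O(1)$, while $E$, $R$ and $Z$ are $O(\eps)$.

The \emph{price} of a pair of cells is $z(v,w)=(e_v-e_w)^TZ(e_v-e_w)$. For every Laplacian $L$ on the cells, $\langle Z,L\rangle=\sum_{\{v,w\}}|L_{vw}|\,z(v,w)$.

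\begin{lemma}\label{l-price}
Let $0<\xi\le1/2$. Suppose $\eps$ is small and $\ell$ is large in terms of $\xi$ and $\zeta$ only. Let $v=(h,i)$ and $w=(h',j)$.

(a) If $i=j$, then $z(v,w)\ge0$, with equality on the edges of $H$.

(b) If $i\ne j$, then $z(v,w)\ge(1-\xi)\eps\chi_{ij}$. If also $h=h'$, then $z(v,w)\le(1+\xi)\eps\chi_{ij}$.
\end{lemma}

\begin{proof}
The $i$th diagonal block $Z^{ii}$ of $Z$ is a function of $\Lambda$. By edge-transitivity, all edges of this copy of $H$ have the same price. Their prices sum to $4\tr(Z^{ii}\Lambda)$, which is a multiple of $\mathbb E\,E_{ii}(\lambda)=0$. So each of them is exactly zero.

The Laplacian of the $4$-regular tree with weights $1/4$ has spectrum $[1-\sqrt3/2,1+\sqrt3/2]\subset[\gamma,2]$. The entries of its first three inverse powers at distance $r$ are
\[
g_1(r)=\tfrac32\,3^{-r},\qquad g_2(r)=\bigl(\tfrac{15}4+3r\bigr)3^{-r},\qquad g_3(r)=\bigl(\tfrac{111}8+\tfrac{27}2r+3r^2\bigr)3^{-r}.
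\]
Indeed, these functions are square-summable on the tree. With $g_0=1_{\{0\}}$ they satisfy $g_n(0)-g_n(1)=g_{n-1}(0)$, and $g_n(r)-\frac14g_n(r-1)-\frac34g_n(r+1)=g_{n-1}(r)$ for $r\ge1$.

Let $r$ be the distance from $h$ to $h'$. We claim that $(\Lambda^\dagger)^n_{hh'}-g_n(r)\to0$ uniformly as $\ell\to\infty$. To see this, approximate $t^{-n}$ uniformly on $[\gamma,2]$ by a polynomial. Once the girth is large, this polynomial has the same entries on $H$ as on the tree. The constant eigenvector contributes a multiple of $1/m$. This proves the claim.

In particular $\mathbb E\lambda\to1/g_1(0)=2/3$ and $\mathbb E\lambda^{-1}\to g_2(0)/g_1(0)=5/2$. Write $\approx$ for equality up to $O(\eps)$ plus an error that tends to zero with $1/\ell$, uniformly in $k,K,v,w$. For $i=j$, equations \eqref{e-E} and \eqref{e-fix} give
\begin{align*}
\tfrac2\eps Z_{vw}&\approx\bigl(\tfrac23+\tfrac52K_{ii}\bigr)g_2(r)-g_1(r)-K_{ii}g_3(r)\\
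&=\Bigl(\bigl(1-\tfrac92K_{ii}\bigr)(1+2r)-3K_{ii}\,r(r-1)\Bigr)3^{-r}.
\end{align*}
For $r\ge2$ we have $(1+2r)3^{-r}\le5/9$. So $z(v,w)/\eps$ is at least $4\zeta/9$ up to the error, which proves (a).

For $i\ne j$ we have $\frac2\eps Z_{vw}\approx\kappa_{ij}g_3(r)$. Hence $z(v,w)/\eps\approx\chi_{ij}+\kappa_{ij}(g_3(0)-g_3(r))$. Since $g_3$ is a positive definite kernel, $g_3(r)\le g_3(0)$. With $\chi_{ij}\ge\zeta$ this proves (b).
\end{proof}

\subsection{From prices to global bounds}

For a configuration $B$ of a graph on the cells, put $D=QB-B_*$ and $D_0=UU^T(B-\bar A)$. Then $B-\bar A=D+D_0-R$, and
\begin{equation}\label{e-split}
\|\bar A-B\|_F^2=\|R\|_F^2-2\langle R,D\rangle+\|D\|_F^2+\|D_0\|_F^2 .
\end{equation}
The next lemma does not require $D$ to be small.

\begin{lemma}\label{l-lin}
If $B$ is a configuration of a connected Laplacian $L$ with $\|L\|\le64$, then
\[
|2\langle R,D\rangle+\langle Z,L\rangle|\le O(\eps)\,(\|D\|_F^2+k).
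\]
\end{lemma}

\begin{proof}
Let $\hat L$ be the inverse on $W$ of $\hat G=QL^\dagger Q$. It is the Schur complement onto $W$ of the restriction of $L$ to $\mathbf 1^\perp$. Thus $0\preceq\hat L\preceq QLQ$, and the difference $QLQ-\hat L$ has rank less than $k$. Hence $\|\hat L\|\le64$ and $\langle Z,L-\hat L\rangle=O(\eps k)$.

Put $\Gamma=\hat G-G_*=(QB)D^T+DB_*^T$. Expanding $(\hat G-\Gamma)\hat L(\hat G-\Gamma)$ gives
\[
G_*\hat LG_*=G_*-\Gamma+\Gamma\hat L\Gamma.
\]
Take the inner product with $E$. Since $\langle E,G_*\rangle=0$ by \eqref{e-fix},
\[
\langle Z,\hat L\rangle=-2\langle R,D\rangle-\langle E,DD^T\rangle+\langle E,\Gamma\hat L\Gamma\rangle .
\]
We have $\|\hat L^{1/2}QB\|=1$, so $\|\hat L^{1/2}\Gamma\|_F\le(1+8\|B_*\|)\|D\|_F$. The last two terms are therefore $O(\eps)\|D\|_F^2$.
\end{proof}

We next remove the bound on $\|L\|$.

\begin{lemma}\label{l-heavy}
Let $B$ be a configuration of any connected Laplacian $L$ on the cells. There is a connected Laplacian $L'$ with $0\preceq L'^\dagger-L^\dagger\preceq J$ and
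\[
-2\langle R,D\rangle\ge\langle Z,L'\rangle-O(\eps)\,(\|D\|_F^2+k).
\]
\end{lemma}

\begin{proof}
Let $T=\{y:L_{yy}>32\}$. Rescale the principal submatrix of $L$ on $T$ to have unit diagonal. Its eigenvalues then lie in $[0,2]$ and have mean $1$, so at least a third of them exceed $1/2$. By the min-max principle, $L$ has at least $|T|/3$ eigenvalues that are at least $16$.

The span of their eigenvectors meets $W$ in dimension at least $|T|/3-k$. A unit vector $f$ in this intersection has $|B^Tf|\le1/4$ and $|B_*^Tf|\ge1/2$, so $|D^Tf|\ge1/4$. Therefore $|T|\le48\|D\|_F^2+3k$.

Attach a new leaf to each $y\in T$ by an edge of weight $1$. Eliminate the old vertices of $T$ by a Schur complement, and give their names to the leaves. The resulting Laplacian $L'$ has diagonal entries at most $32$, so $\|L'\|\le64$.

The resistance between distinct vertices $y,y'$ has grown by $1_T(y)+1_T(y')$. So a configuration $B'$ of $L'$ is obtained by appending to $B$, as new columns, the columns of $J$ indexed by $T$. This gives $0\preceq L'^\dagger-L^\dagger\preceq J$. The matrix $D'=QB'-B_*$ satisfies $\langle R,D'\rangle=\langle R,D\rangle$ and $\|D'\|_F^2\le\|D\|_F^2+|T|$. Now apply Lemma \ref{l-lin} to $B'$.
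\end{proof}

It remains to handle arbitrary plans. Let $V=\frac14\sum_v\sum_{x\in v}|a_x-\bar a_v|^2$. The plan that sends each cell $v$ to the point $b_v$ has cost $(V+\|\bar A-B\|_F^2)/M$.

\begin{lemma}\label{l-plan}
Label the $M$ rows of a configuration $B$ by the cells so as to minimize $\|\bar A-B\|_F$. Then every plan satisfies
\[
M\sum_{x,y}\pi(x,y)|a_x-b_y|^2\ge V+\|\bar A-B\|_F^2-32\sqrt\eps\,(\|D\|_F^2+\|D_0\|_F^2).
\]
\end{lemma}

\begin{proof}
Put $d_{vy}=|\bar a_v-b_y|$ and $\rho_{vy}=M\sum_{x\in v}\pi(x,y)$. The matrix $\rho$ is doubly stochastic. By Birkhoff's theorem and the choice of labels,
\[
\Omega:=\sum_{v,y}\rho_{vy}d_{vy}^2-\|\bar A-B\|_F^2=\sum_{v\ne y}\rho_{vy}(d_{vy}^2-d_{yy}^2)\ge0 .
\]
The vectors $a_x-\bar a_v$ sum to zero over each cell. So the left side of the lemma equals
\[
V+\|\bar A-B\|_F^2+\Omega+2M\sum_{v,y}\sum_{x\in v}\pi(x,y)\langle a_x-\bar a_v,\,b_v-b_y\rangle .
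\]
By Lemma \ref{l-spec}(c), the last term has absolute value at most
\[
4\sqrt\eps\sum_{v\ne y}\rho_{vy}(d_{vy}+d_{vv})=4\sqrt\eps\sum_{v\ne y}\rho_{vy}(d_{vy}+d_{yy}),
\]
where the equality uses that $\rho$ is doubly stochastic.

Fix $v\ne y$ and put $w=d_{vy}+d_{yy}$. Then $w\ge|\bar a_v-\bar a_y|\ge0.9$. Let $n_y$ be the norm of row $y$ of $D+D_0$. Since $\|R\|\le0.1$, we have $d_{yy}\le n_y+0.1$. Thus
\[
d_{vy}^2-d_{yy}^2=w(w-2d_{yy})\ge\tfrac12w^2-0.2w-2n_y^2\ge\tfrac14w-2n_y^2 .
\]
The last term is therefore at least $-16\sqrt\eps\,\Omega-32\sqrt\eps\sum_yn_y^2$. Finally $16\sqrt\eps\le1$ and $\sum_yn_y^2=\|D\|_F^2+\|D_0\|_F^2$.
\end{proof}

\begin{lemma}\label{l-main}
Let $0<\xi\le1/2$ and $\Phi=V+\|R\|_F^2$. Suppose $\eps$ is small and $\ell$ is large in terms of $\xi$ and $\zeta$ only.

(a) Every graph $Y$ on $M$ vertices has a labeling by cells, a configuration $B$, and a connected Laplacian $L'$ with $0\preceq L'^\dagger-G_Y\preceq J$, such that
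\[
M\Delta(X,Y)^2\ge\Phi+(1-\xi)\Bigl(\|D\|_F^2+\|D_0\|_F^2+\eps m\,\chi(U^TL'U)\Bigr)-O(k).
\]

(b) For every connected $k\times k$ Laplacian $\cL$ with $\|\cL\|\le1$,
\[
M\opt(X)\le\Phi+\tr\cL^\dagger+(1+\xi)\eps m\,\chi(\cL)+\eps^{-1}\tr K^\dagger+O(k+M\|\cL\|^2).
\]
\end{lemma}

\begin{proof}
For (a), take a plan and a configuration that attain $\Delta(X,Y)$. Combine Lemma \ref{l-plan}, equation \eqref{e-split} and Lemma \ref{l-heavy}. The total weight of $L'$ between layers $i$ and $j$ is $m|(U^TL'U)_{ij}|$. So Lemma \ref{l-price} gives $\langle Z,L'\rangle\ge(1-\xi)\eps m\,\chi(U^TL'U)$.

For (b), take $L=L_*+I\otimes\cL$, which preserves $W$. Put
\[
\hat B=G_*^{1/2}\bigl(I+G_*^{1/2}(I\otimes\cL)G_*^{1/2}\bigr)^{-1/2}L_*^{1/2}B_* .
\]
Then $\hat B\hat B^T$ is the inverse of $L$ on $W$, and $\hat B-B_*=O(\|\cL\|)$. Append $U(\cL^\dagger)^{1/2}$ as new columns. This gives a configuration of $L$ with $\|D\|_F^2=O(M\|\cL\|^2)$. By Lemma \ref{l-spec}(b) at $\lambda=0$, it has $\|D_0\|_F^2=\tr\cL^\dagger+\eps^{-1}\tr K^\dagger$.

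Lemma \ref{l-price} gives $\langle Z,L\rangle\le(1+\xi)\eps m\,\chi(\cL)$. Now send each cell $v$ to $b_v$, and use \eqref{e-split} and Lemma \ref{l-lin}.
\end{proof}

\section{Full proofs for \S\ref{s-invent}}\label{s-p4}

In both proofs we assume that $Y$ is an ordinary connected graph, and let $M\Delta(X,Y)^2$ exceed its stated bound by $1$. The case of a general sketch follows by taking limits. Indeed the conclusions are closed conditions, and there are finitely many labelings.

\begin{proof}[Proof of Theorem \ref{t-sharp}]
Here $K=J/100$. It has margin $0.8$, and all $\chi_{ii'}\le1$. Take $\xi=1/2$, and fix an absolute $\eps<\min(\gamma/2,1/200)$ for which Lemma \ref{l-main} holds.

By Lemma \ref{l-spec}(a), the nonzero eigenvalues of $4L_X$ lie in $[\eps/100,3+1/\eps]$. This gives the first claim, and also $\sigma_1(X)=100/(\eps M)$ and $\tau(X)=O(1)$. Contracting the cells gives the Laplacian $\Lambda\otimes I+\eps I\otimes K$, so the same lemma gives the last claim.

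Lemma \ref{l-main}(b) with $\cL=J/\sqrt m$ gives $M\opt(X)\le\Phi+O(k\sqrt m)$. If $Y$ is $\eta$-optimal, Lemma \ref{l-main}(a) then yields
\[
\tr(U^TL'U)\le\tfrac52\,\chi(U^TL'U)=O\bigl(k(m^{-1/2}+\eta)\bigr).
\]
By Ky Fan's principle, the left side is at least the sum of the $k=2j$ least eigenvalues of $L'$. Of these, $j$ are at least the $j$th least nonzero eigenvalue. That eigenvalue is therefore $O(m^{-1/2}+\eta)$. Since $G_Y\succeq L'^\dagger-I$, there is an absolute $c'>0$ with
\[
M\sigma_j(Y)\ge\frac{c'}{m^{-1/2}+\eta}-1 .
\]
For small enough $c$ the first term is at least $2$. The theorem follows because $m^{-1/2}=\sqrt{2j/M}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-any}]
Consider the linear map $(\kappa_{ij})\mapsto\bigl(\frac94(K_{ii}+K_{jj})+\frac{111}8\kappa_{ij}\bigr)_{i<j}$. Its matrix is $\frac94\mathcal I^T\mathcal I+\frac{111}8I$, where $\mathcal I$ is the unsigned incidence matrix of the complete graph. So it is invertible. It sends the constant array $\kappa_0=8/(36k+75)$ to the constant array $1$.

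Hence for small $\theta>0$ there are weights, as close to $\kappa_0$ as we like, with
\[
\chi_{ij}=\theta\,|G_F(e_i-e_j)|^2>0 .
\]
At the constant array, $1-\frac92K_{ii}=\frac{111}8\kappa_0>0$. So $K$ has a positive margin if $\theta$ is small. Fix such $\theta$ and $K$. Then $\chi(\cL)=\theta\tr(G_F\cL G_F)$ for every Laplacian $\cL$.

Put $t=\tr G_F$ and $s=\sqrt{\eps\theta m}$. Choose $\xi$ small in terms of $\delta$ and $t$, and then $\eps$ as in Lemma \ref{l-main}. Below, $o(s)$ refers to $\ell\to\infty$ with all these parameters fixed. Lemma \ref{l-main}(b), applied to $L_F/s$, gives
\[
M\opt(X)\le\Phi+(2+\xi)st+o(s).
\]
Apply Lemma \ref{l-main}(a) to $Y$, and put $\cL=U^TL'U$ and $\cG=U^TG_YU$. As $(2+\xi)/(1-\xi)\le2+6\xi$,
\begin{equation}\label{e-comp}
\|D\|_F^2+\|D_0\|_F^2+s^2\tr(G_F\cL G_F)\le(2+6\xi)st+o(s).
\end{equation}
We have $\sqrt{\tr\cG}=\|U^TB\|_F\le\|D_0\|_F+(\eps^{-1}\tr K^\dagger)^{1/2}$. With \eqref{e-comp}, this gives $\tr\cG\le\|D_0\|_F^2+o(s)$.

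The compression of the inverse of a positive definite operator dominates the inverse of its compression. Applying this on $\mathbf 1^\perp$ gives $\cG+J\succeq U^TL'^\dagger U\succeq\cL^\dagger$. So $\mathcal N=\cG+J-\cL^\dagger$ is positive semidefinite. Next, completing the square gives
\begin{equation}\label{e-square}
\tr\cL^\dagger+s^2\tr(G_F\cL G_F)=2st+\|\cL^{1/2}(\cL^\dagger-sG_F)\|_F^2 .
\end{equation}
Substituting into \eqref{e-comp}, we find for large $\ell$ that
\[
\|D\|_F^2+\tr\mathcal N+\|\cL^{1/2}(\cL^\dagger-sG_F)\|_F^2\le7\xi st,
\]
and that $\tr\cL^\dagger$ and $\tr\cG$ are at most $6st$. It follows that $\|\cL^\dagger-sG_F\|\le\sqrt{42\xi}\,st$. Hence $\cG=sG_F+O(\sqrt\xi\,st)$.

Finally, $B=UU^TB+(B_*+D)$. For large $\ell$ the two summands have squared operator norms $O(st)$ and $O(\xi st)$. Therefore
\[
G_Y=U\cG U^T+O(\sqrt\xi\,st)=s\,UG_FU^T+O(\sqrt\xi\,st).
\]
By the choice of $\xi$, the error is at most $\delta s$.
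\end{proof}

\section{Further details on the class of graphs}\label{s-further}

{\bf Unweighted inputs.} Up to a common scale factor on the weights, every graph $X$ is a $\Delta$-limit of simple unweighted graphs. By continuity and scaling it is enough to show this for integer weights. Replace each vertex by a clique of size $n$, and each edge of weight $w$ by $w$ distinct edges between the two cliques.

Resistances inside a clique are at most $2/n$. Resistances between cliques are at least those of $X$, by Rayleigh monotonicity. They exceed those of $X$ by at most a constant over $n$, since a unit flow in $X$ can be routed through the cliques with that much extra energy. So the configurations converge, up to isometry, to that of $X$.

It follows that the $\sigma_i$ converge, and that limit points of optimal sketches are optimal for $X$. The displayed conclusions of Theorem \ref{t-sharp}, with $\eta=0$, and of Theorem \ref{t-any} thus hold for unweighted inputs, up to scale and with $c/2$ and $2\delta$ in place of $c$ and $\delta$.

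\smallskip\noindent{\bf Disconnected sketches.} Formula \eqref{e-def} also makes sense for the pseudoinverse of a disconnected Laplacian. In the setting of Theorem \ref{t-any}, the graph $L_*$ with configuration $B_*$ has $M\Delta^2\le\Phi+\eps^{-1}\tr K^\dagger$. On the other hand, Lemma \ref{l-main}(a), the bound $\|D_0\|_F^2\ge\tr\cL^\dagger-o(s)$ from the proof above, and \eqref{e-square} give
\[
M\opt(X)\ge\Phi+2(1-\xi)st-o(s).
\]
So for large $\ell$ this disconnected graph is closer to the expander $X$ than every connected graph on $M$ vertices.

\end{document}
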